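# Maximin power for linear hypotheses in high-dimensional regressions with a general design

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Jiang, Yao and Zheng calibrated Wilks' test for Gaussian regressions in which the number of responses and both degrees of freedom grow proportionally. We ask how much power any test can guarantee in this regime, when the error covariance is unknown and the coefficient matrix is at least a given Mahalanobis distance from the null. The normalized inverse design matrix is assumed to have a compactly supported limiting spectrum and no upper outliers.

We prove an upper bound on the guaranteed power of all tests, invariant or not. On an explicit range of distances it is attained by a test built on a design-weighted Wilks statistic, which gives the maximin power in closed form. When the ratio of dimension to error degrees of freedom has a limit below one, a studentized least-squares test is optimal at every distance up to an explicit design-free factor. For orthogonal designs in that case we also find the sharp large-distance constant. Wilks' test is asymptotically maximin only for asymptotically orthogonal designs, and then at a single distance. When the ratio has a limit above one, the guaranteed power has an exact ceiling below one, however large the distance.

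## 1. Introduction

Classical multivariate tests lose their calibration when the dimension is comparable to the sample size, and random matrix theory has repaired many of them. For the general linear hypothesis, Bai, Jiang, Yao and Zheng (2013) obtained a corrected likelihood ratio test (CLRT). They compared it by simulation with two least-squares tests, ST1 and ST2. This paper studies how far the power of these procedures can be improved.

Consider the model
$$x_i=Bz_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with i.i.d. errors $\varepsilon_i\sim N_p(0,\Sigma)$, an unknown $\Sigma>0$, and a fixed design of full rank $q$. Write $B=(B_1,B_2)$, where $B_1$ has $q_1$ columns. We test $H_0:B_1=B_1^*$. Let $A=A_{11}-A_{12}A_{22}^{-1}A_{21}$ be the corresponding Schur complement in $\sum z_iz_i'$. Bai et al. measure departures from $H_0$ by
$$\psi=\operatorname{tr}\{(B_1-B_1^*)'\Sigma^{-1}(B_1-B_1^*)\}.$$
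Unlike the usual noncentrality roots, $\psi$ does not involve the design. The difficulty of detecting a given $\psi$ therefore depends on $A$.

Put $m=n-q$ and $N=q_1+m$. Unless stated otherwise, we assume the following.

**(A1)** $p/N\to\gamma\in(0,1)$ and $q_1/N\to\rho\in(0,1)$ as $N\to\infty$.

**(A2)** The empirical distribution of the eigenvalues $w_1,\dots,w_{q_1}$ of $q_1A^{-1}/\operatorname{tr}A^{-1}$ converges to a law $H$, and $\max_iw_i\to w_+:=\max\operatorname{supp}H<\infty$.

The law $H$ has mean one. We call the design *orthogonal* (asymptotically) if $H=\delta_1$. Two constants govern the results:
$$b^2=\frac{\gamma\rho}{(1-\gamma)(1-\rho)},\qquad V=(1-\rho)\operatorname{Var}(H).$$
We have $b<1$ exactly when $\lim p/m<1$, which is the condition $y_2<1$ of Bai et al.

Fix a level $\alpha\in(0,1)$. The *guaranteed power* of a test at $\tau>0$ is the infimum of its power over
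$$\mathcal A_n(\tau)=\{(B,\Sigma):\ \psi\ge\tau\,(N/q_1)\operatorname{tr}A^{-1}\}.$$
No rank restriction is imposed. Let $\beta_n(\tau)$ be the supremum of the guaranteed power over all tests of level $\alpha$. Write $\Psi(x)=\Phi(x-z_\alpha)$, where $z_\alpha$ is the upper normal $\alpha$-quantile, and set
$$\xi(\tau)=\frac{\tau^2}{b^2\{(1+\tau)^2+V\}},\qquad \sigma^2(\tau)=-\tfrac12\log\{1-\xi(\tau)\},$$
with $\sigma(\tau)=\infty$ if $\xi(\tau)\ge1$. Our main result is that
$$\limsup\beta_n(\tau)\le\Psi\Big(\inf_{k\in\mathbb N}k\,\sigma(\tau/k)\Big)\quad\text{for all }\tau,$$
and that $\beta_n(\tau)\to\Psi(\sigma(\tau))$ whenever $\sigma^2(\tau)\le\log(1+\tau/w_+)$. For orthogonal designs with $b<1$ the upper bound is also attained along an infinite arithmetic progression of values of $\tau$. At the remaining values we obtain two-sided bounds only.

Earlier optimality results are of two kinds. In fixed dimension, the Hunt–Stein theorem does not apply to the full linear group. Giri, Kiefer and Stein (1963) proved minimaxity of Hotelling's test in the simplest case, Schwartz (1967) proved local minimaxity of Pillai's trace, and Hsieh (1979) proved Bahadur optimality of Wilks' test.

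In high dimension, the closest work is Johnstone and Onatski (2020). They found the power envelope of invariant tests against one subcritical spike when $p\le\min(q_1,m)$, and showed that shifted log-determinants attain it. Their envelope is $\Psi(\sigma)$ with $V=0$. Onatski, Moreira and Hallin (2014) treated finitely many spikes in sphericity testing. He, Jiang, Wen and Xu (2021) computed the power of the CLRT against alternatives of fixed rank and noted its weakness there. We allow all tests, all ranks and non-orthogonal designs. The priors we use are built from those of Kiefer and Schwartz (1965).

In §2 we introduce weighted Wilks statistics and state their limit theory. The maximin results and the comparison with the CLRT are in §3. The case $b>1$ and the multiple sample problem are treated in §4. The longer proofs are collected in §5.

## 2. A CLT for weighted Wilks statistics

We use the canonical form of the problem. Let $X=(\widehat B_1-B_1^*)A^{1/2}O$, where the orthogonal matrix $O$ diagonalizes $A$, and let $Y$ be the $p\times m$ matrix of error contrasts. The data are equivalent to $Z=(X,Y)$ together with $q-q_1$ further columns whose means are unrestricted. All columns are independent and Gaussian with covariance $\Sigma$, and $EY=0$. Put
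$$M=EX,\qquad \Theta=M'\Sigma^{-1}M/N,\qquad W=\operatorname{diag}(w_i),\qquad J=X'(ZZ')^{-1}X .$$
Then $\mathcal A_n(\tau)=\{\operatorname{tr}W\Theta\ge\tau\}$, and $\operatorname{tr}J$ is Pillai's trace.

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\Theta$, with orthonormal eigenvectors $v_j$, and set $u_j=\theta_j/(1+\theta_j)$. We pad $M$ and the $v_j$ with zeros when needed. For a statistic that depends only on the row space of $Z$, we may take $Z=G+M$, where $G$ is a standard Gaussian $p\times N$ matrix and row $j$ of $M$ is $\sqrt{N\theta_j}\,v_j'$.

A *weight* is a continuous function $a\ge0$ on $[0,\infty)$ such that, with $\bar a=\int a\,dH$,
$$u:=b^2\bar a<1,\qquad \xi_a:=b^2\{\bar a^2+(1-\rho)\operatorname{Var}_H(a)\}<1 .$$
Put $c=\gamma/(1-\gamma)$ and $y=(c+u)/(1-u)$. Let $a_i=a(w_i)$ for $i\le q_1$ and $a_i=-u/c$ for $q_1<i\le N$. Define
$$\mathbf a=\operatorname{diag}(a_i),\qquad D=\operatorname{diag}(d_i),\qquad d_i=\frac{c\,(1-a_i)}{y\,(1+ca_i)} .$$
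Thus $d_i=1$ for $i>q_1$, while the other $d_i$ may be negative. The *weighted Wilks statistic* is
$$L_a(Z)=\frac12\log\frac{|ZZ'|}{|ZDZ'|},$$
with $L_a=\infty$ if $ZDZ'$ is not positive definite. Its null law is free of parameters. The weight $a\equiv0$ gives $D=I$. If $b<1$, the weight $a\equiv1$ gives $2L_a=-\log\Lambda_n$, where $\Lambda_n$ is Wilks' statistic.

**Theorem 2.1.** *Let $a$ be a weight with $\bar a>0$. Let $\bar L_a$ be $L_a$ minus its null median, and put*
$$\sigma_a^2=-\tfrac12\log(1-\xi_a),\qquad t_a=\frac{\rho}{1-u}\int w\,\{u+ca(w)\}\,dH(w).$$

*(i) Under $H_0$, $\bar L_a\Rightarrow N(0,\sigma_a^2)$.*

*(ii) For each fixed $k\ge1$ there are priors on $H_0$ and on alternatives of rank $k$ with the following properties. In prior probability, $\theta_j\to u/(1-u)$ for $j\le k$ and $\operatorname{tr}W\Theta\to kt_a$. The resulting laws $P_n$ and $Q_n$ of the full data satisfy*
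$$\log\frac{dQ_n}{dP_n}=k\bar L_a-\tfrac12k^2\sigma_a^2+o_{P_n}(1).$$

The next two lemmas describe the behaviour under alternatives of any rank.

**Lemma 2.1.** *Let $a$ be a weight.*

*(i) Along any sequence of alternatives with $\sum_ju_j$ bounded,*
$$\exp[-2\{L_a(G+M)-L_a(G)\}]\le\prod_j(1-u_j\,v_j'\mathbf av_j)_++o_P(1).$$

*(ii) Suppose the rank is a fixed $k$ and $(\sqrt{u_iu_j}\,v_i'\mathbf av_j)_{i,j\le k}\to\zeta I_k$ with $\zeta<1$. Then $L_a(G+M)-L_a(G)\to-\frac k2\log(1-\zeta)$ in probability.*

**Lemma 2.2.** *There are constants $c_0,C_0>0$ such that, for large $N$ and all $M$,*
$$E\operatorname{tr}J-pq_1/N\ge c_0\sum_ju_j-C_0,\qquad\operatorname{Var}(\operatorname{tr}J)\le C_0 .$$
*Under $H_0$, $E\operatorname{tr}J=pq_1/N$.*

We also use a theorem of Das Gupta, Anderson and Mudholkar (1964). Suppose $p\le m$, a test depends only on the eigenvalues of $J$, and its acceptance region is convex in each column of $X$ when the other columns of $Z$ are fixed. Then its power is nondecreasing in each $\theta_j$.

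## 3. Maximin power for a general linear hypothesis

### 3.1. A weighted LR test and a bound for all tests

**Theorem 3.1.** *Under (A1) and (A2), for every $\tau>0$,*
$$\Psi\Big(\min\big\{\sigma(\tau),\sqrt{\log(1+\tau/w_+)}\big\}\Big)\le\liminf\beta_n(\tau)\le\limsup\beta_n(\tau)\le\Psi\Big(\inf_{k\in\mathbb N}k\,\sigma(\tau/k)\Big).\tag{3.1}$$
*In particular, $\beta_n(\tau)\to\Psi(\sigma(\tau))$ if $\sigma^2(\tau)\le\log(1+\tau/w_+)$, that is, if*
$$\tau(w_++\tau)^2\le b^2(2w_++\tau)\{(1+\tau)^2+V\}.\tag{3.2}$$

Condition (3.2) always holds for small $\tau$. For an orthogonal design with $b<1$ it reads $\tau\le2b^2/(1-b^2)$. If $b\ge1$, its right side exceeds its left side by at least $2\tau^2+(1+4w_+-w_+^2)\tau+2w_+$. It then holds for all large $\tau$, and for every $\tau$ if $w_+\le4$.

The lower bound in (3.1) comes from the weight
$$a(w)=\zeta\,(1+w/\tau),\qquad\zeta=\min\{\xi(\tau),\,1-(1+\tau/w_+)^{-2}\}.\tag{3.3}$$
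The test rejects if $L_a$ is significant at level $\alpha-\epsilon_n$ or Pillai's trace is significant at level $\epsilon_n$, where $\epsilon_n\to0$ sufficiently slowly.

*Proof.* For $a(w)=\zeta(1+w/t)$ with $\zeta\le\xi(t)$ and $0<\zeta<1$, we have
$$\xi_a=\zeta^2/\xi(t)\le\zeta,\qquad u=b^2\zeta(1+t)/t\le t/(1+t).$$
Hence $a$ is a weight. Since $c\rho=(1-\rho)b^2$, every weight satisfies
$$\rho\int(u+ca)\,dH=u,\qquad\rho\int(u+ca)\,a\,dH=\xi_a.\tag{3.4}$$

*Upper bound.* Fix $k$ with $\xi(\tau/k)<1$. Choose $t>\tau/k$ with $\xi(t)<1$, and take $\zeta=\xi(t)$, so that $\xi_a=\xi(t)$. By (3.4),
$$(1-u)t_a+tu=\rho\int(u+ca)(w+t)\,dH=t,$$
so $t_a=t$. The alternative prior of Theorem 2.1(ii) therefore gives $\mathcal A_n(\tau)$ probability tending to one. By the Neyman–Pearson lemma, every level $\alpha$ test has $Q_n$-power at most $\Psi(k\sigma(t))+o(1)$. Now let $t\downarrow\tau/k$.

*Lower bound.* Take $a$ from (3.3) and fix $\epsilon\in(0,\alpha)$. By Lemma 2.2 and Chebyshev's inequality, there is a constant $C$ such that Pillai's test at level $\epsilon$ has power at least $1-\epsilon$ whenever $\sum u_j>C$. For the other alternatives in $\mathcal A_n(\tau)$ we claim that
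$$\prod_j(1-u_jv_j'\mathbf av_j)_+\le1-\zeta+o(1).\tag{3.5}$$
Given (3.5), Lemma 2.1 shows that $L_a$ is shifted by at least $-\frac12\log(1-\zeta)-o_P(1)$. Its limiting null variance is at most $-\frac12\log(1-\zeta)$. Letting $\epsilon\downarrow0$ then proves the lower bound.

To prove (3.5), put
$$t=\frac{\tau}{w_+},\qquad\omega_j=\frac{v_j'Wv_j}{\max(1,\max_iw_i/w_+)}\le w_+,\qquad s_j=\frac{\theta_j\omega_j}{\tau}.$$
Then $\sum s_j\ge1-o(1)$. All factors in (3.5) lie in $[0,1]$, and
$$1-u_jv_j'\mathbf av_j\le1-\zeta\,\frac{\theta_j+s_j}{1+\theta_j}.$$
If some $s_j\ge1$, the claim follows. Otherwise the fraction increases with $\theta_j$, and $\theta_j\ge ts_j$. So the $j$th factor is at most $f(ts_j)$, where
$$f(x)=\frac{1-\mu x}{1+x},\qquad\mu=\zeta\,\frac{1+t}t-1>-1 .$$
The function $f$ is decreasing, $f(t)=1-\zeta$, and
$$f(x+x')-f(x)f(x')=\frac{xx'(1+\mu)\{1-\mu(1+x+x')\}}{(1+x)(1+x')(1+x+x')}.\tag{3.6}$$
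The inequality $\zeta\le1-(1+t)^{-2}$ is equivalent to $\mu(1+t)\le1$. Hence (3.6) is nonnegative for $x+x'\le t$. Decrease the $s_j$, if necessary, so that their sum is $\min(1,\sum s_j)$. Repeated use of (3.6) bounds the product by $f(t-o(1))$, which is (3.5). ∎

### 3.2. A studentized least-squares test

The test ST1 uses the squared Frobenius norm of $\widehat B_1-B_1^*$. Its studentized version is
$$\widehat\psi=\operatorname{tr}\{(\widehat B_1-B_1^*)'\widehat\Sigma^{-1}(\widehat B_1-B_1^*)\},\qquad\widehat\Sigma=YY'/n .$$

**Theorem 3.2.** *Assume (A1), (A2) and $b<1$, and put*
$$\kappa_0=\frac1{b\sqrt{2(1+V)}},\qquad\kappa_1=\frac{1-b^2}{b\sqrt{2\{1+(1-b^2)V\}}}.$$
*For every $\tau>0$, the guaranteed power of the level $\alpha$ test that rejects for large $\widehat\psi$ converges to $\Psi(\kappa_1\tau)$. Moreover $\limsup\beta_n(\tau)\le\Psi(\kappa_0\tau)$.*

Note that $\kappa_1\ge(1-b^2)\kappa_0$. So for every design satisfying (A2) and every target power, no test can manage with less than $1-b^2$ times the separation that $\widehat\psi$ needs.

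### 3.3. Orthogonal designs

If $A$ is a multiple of the identity, $\widehat\psi$ is proportional to the Lawley–Hotelling trace. For orthogonal designs the best constant can be found, and $\widehat\psi$ does not attain it.

**Theorem 3.3.** *Assume (A1), (A2), $H=\delta_1$ and $b<1$. Let $x\in(b,1)$ be the unique solution of*
$$\sum_{k\ge1}\frac{x^{2k-1}}{k(k+1)}=b,\tag{3.7}$$
*and put $\theta_*=bx/(1-bx)$ and $\kappa=\sigma(\theta_*)/\theta_*$.*

*(i) The level $\alpha$ test based on $L_a$ with $a\equiv x/b$ has guaranteed power at least $\Psi(\kappa\tau)-o(1)$ for every $\tau>0$.*

*(ii) If $\tau$ is a positive integer multiple of $\theta_*$, then $\beta_n(\tau)\to\Psi(\kappa\tau)$. As $\tau\to\infty$, $\limsup_n\beta_n(\tau)\le\Psi(\kappa\tau+O(1/\tau))$.*

*(iii) $\kappa_1<\kappa$, and $\kappa_1/\kappa\to0$ as $b\uparrow1$.*

The test in (i) does not depend on $\tau$. It replaces the numerator $|YY'|$ of Wilks' statistic by $|YY'-\delta XX'|$, where $\delta=-d_1>0$. At $\tau=k\theta_*$, alternatives with $k$ equal roots $\theta_*$ are asymptotically least favourable.

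*Proof.* The left side of (3.7) increases from 0 to 1 on $[0,1]$ and is smaller than $x$ on $(0,1)$. So the solution exists, is unique and exceeds $b$. For $a=x/b$ we have $u=bx$ and $\xi_a=x^2=\xi(\theta_*)$.

(i) By the determinant lemma, the acceptance region is an ellipsoid, or is empty, in each column of $X$. By monotonicity we may assume $\sum\theta_j=\tau-o(1)$. Put $\mu=a-1>0$ and
$$g(\theta)=\tfrac12\{\log(1+\theta)-\log(1-\mu\theta)\},$$
with $g=\infty$ for $\theta\ge1/\mu$. The product in Lemma 2.1(i) equals $\exp\{-2\sum g(\theta_j)\}$.

Equation (3.7) says that $1-bx=-x^{-2}(1-x^2)\log(1-x^2)$. Therefore
$$\theta_*g'(\theta_*)=\frac{x^2(1-bx)}{2(1-x^2)}=g(\theta_*)=\sigma^2(\theta_*).$$
Thus $\theta g'-g$ vanishes at $0$ and at $\theta_*$. Its derivative $\theta g''$ has the sign of the increasing function $\mu-1+2\mu\theta$. So $\theta g'-g$ is negative on $(0,\theta_*)$ and positive afterwards, and $g(\theta)/\theta$ is smallest at $\theta_*$. Hence $\sum g(\theta_j)\ge\tau\sigma^2(\theta_*)/\theta_*-o(1)$. Dividing by the null standard deviation $\sigma(\theta_*)$ gives (i).

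(ii) For $\tau=k\theta_*$, the upper bound in (3.1) matches (i). These two bounds also show that $\sigma(\theta)/\theta\ge\kappa$ for all $\theta$, so this function is stationary at $\theta_*$. If $k$ is the integer nearest to $\tau/\theta_*$, then $\tau/k=\theta_*+O(1/\tau)$ and $k\sigma(\tau/k)=\tau\{\kappa+O(\tau^{-2})\}$.

(iii) The sequences $x^k$ and $kb^k$ are not proportional, so the Cauchy–Schwarz inequality gives
$$\theta_*^2=\Big(\sum_{k\ge1}b^kx^k\Big)^2<\sum_{k\ge1}\frac{x^{2k}}{2k}\sum_{k\ge1}2kb^{2k}=\frac{\sigma^2(\theta_*)}{\kappa_1^2}.$$
Finally,
$$\frac{\kappa_1}\kappa=\frac{(1-b^2)x}{(1-bx)\sqrt{-\log(1-x^2)}}\le\frac2{\sqrt{-\log(1-b^2)}}.\qquad∎$$

### 3.4. Comparison with the corrected LR test

A test is *asymptotically maximin at $\tau$* if its guaranteed power is $\beta_n(\tau)-o(1)$. In the range where Bai et al. define it, the CLRT is Wilks' test with an asymptotically correct critical value. The two tests have the same limiting power.

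**Proposition 3.1.** *Assume (A1), (A2) and $b<1$.*

*(i) The guaranteed power of Wilks' test converges to*
$$\Psi\left(\frac{\log(1+\tau/w_+)}{\sqrt{-2\log(1-b^2)}}\right).$$
*It is asymptotically maximin if and only if $H=\delta_1$ and $\tau=b^2/(1-b^2)$.*

*(ii) Every level $\alpha$ test based on the eigenvalues of $J$ has guaranteed power at most $\Psi\{\tau/(\sqrt2\,bw_+)\}+o(1)$.*

By (i), the separation that the CLRT needs for power $\Psi(z)$ grows exponentially in $z$, whereas the optimal separation grows linearly. Part (ii) covers the tests of Wilks, Pillai, Lawley–Hotelling and Roy, and all their combinations. Since $1+V\le\int w^2dH\le w_+$, each of them needs at least $(1-b^2)\sqrt{w_+}$ times the separation that $\widehat\psi$ needs.

*Proof.* Put $t=\tau/w_+$, and let $\sigma_\circ$ denote $\sigma$ with $V=0$. On $\mathcal A_n(\tau)$ we have $\sum\theta_j\ge t-o(1)$.

(i) By monotonicity, for a lower bound on the power we may assume $\sum\theta_j=t-o(1)$. For $a\equiv1$, the product in Lemma 2.1(i) is $\prod(1+\theta_j)^{-1}\le(1+t)^{-1}+o(1)$. By Lemma 2.1(ii), the corresponding shift is attained by a rank-one alternative in the coordinate with the largest $w_i$. As $\xi_a=b^2$, the stated limit follows. Call it $\Psi(\chi(t))$.

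Put $x_t=t/\{b(1+t)\}$. Then $\frac12\log(1+t)=\sum_k(bx_t)^k/(2k)$. By Cauchy–Schwarz, $\chi(t)\le\sigma_\circ(t)$, with equality if and only if $x_t=b$, that is, $t=t_1:=b^2/(1-b^2)$.

The tests constructed for orthogonal designs can be used with any design, and they keep on $\mathcal A_n(\tau)$ their guarantees for separation $t$. In the proof of Theorem 3.3 we have $2g(\theta_*/2)\ge g(\theta_*)$. By (3.6) this gives $\mu(1+\theta_*)\le1$, which is equivalent to $\theta_*\le2b^2/(1-b^2)$. There are now three cases.

- If $t\le\theta_*$ and $t\ne t_1$, the orthogonal test of Theorem 3.1 guarantees $\Psi(\sigma_\circ(t))>\Psi(\chi(t))$.
- If $t>\theta_*$, concavity gives $\chi(t)\le t\chi(\theta_*)/\theta_*<\kappa t$. So the test of Theorem 3.3 is strictly better.
- If $t=t_1$ and $H=\delta_1$, Theorem 3.1 shows that Wilks' test is asymptotically maximin. If $t=t_1$ and $H\ne\delta_1$, then $(1+\tau)^2+V<(w_++\tau)^2$, so $\sigma(\tau)>\sigma_\circ(t)=\chi(t)$. Also $\log(1+t)=2\chi^2(t)$. The lower bound in (3.1) therefore exceeds $\Psi(\chi(t))$.

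(ii) Fix a large $k$ and $\theta$ slightly larger than $t/k$. Apply Theorem 2.1(ii) with the constant weight for which $u=\theta/(1+\theta)$. It yields alternatives with $k$ roots tending to $\theta$ at which the power is at most $\Psi(k\sigma_\circ(\theta))+o(1)$. The power depends only on the roots, so we may place $v_1,\dots,v_k$ on the coordinates of the $k$ largest $w_i$. These $w_i$ tend to $w_+$, so the alternatives eventually lie in $\mathcal A_n(\tau)$. Let $\theta\downarrow t/k$ and then $k\to\infty$. ∎

For regressors with i.i.d. Gaussian entries, as in the experiments of Bai et al., $H$ is a rescaled inverse Marčenko–Pastur law. It has $V=\rho$ and $w_+=(1+\sqrt\rho)/(1-\sqrt\rho)$. The table gives the separation $\tau$ needed for guaranteed power $0.95$ at level $0.05$. The entries are the limiting formulas evaluated at their dimension ratios, not simulation results.

| $(p,n,q,q_1)$ | CLRT | $\widehat\psi$ | Necessary for any test, by (3.1) |
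|---|---|---|---|
| (10, 100, 50, 30) | 13 | 1.73 | 1.71 |
| (20, 100, 60, 50) | 144 | 5.04 | 4.76 |
| (30, 200, 80, 60) | 13 | 1.86 | 1.84 |
| (50, 200, 80, 70) | 35 | 3.05 | 2.97 |

## 4. A power ceiling and the multiple sample problem

Wilks' test cannot be used when $p>m$, but other tests can. If $b\le1$, Theorem 3.1 shows that $\beta_n(\tau_n)\to1$ whenever $\tau_n\to\infty$. For $b>1$ this fails, so the boundary $\lim p/m=1$ cannot be moved by any choice of test.

**Theorem 4.1.** *Assume (A1) and $b>1$. For every sequence of full-rank designs,*
$$\limsup_n\ \sup_{\tau>0}\beta_n(\tau)\le\Psi\Big(\sqrt{-\tfrac12\log(1-b^{-2})}\Big).$$
*If (A2) also holds, then $\beta_n(\tau_n)$ converges to this value for every sequence $\tau_n\to\infty$.*

As an application, consider $q$ Gaussian populations with means $\mu^{(i)}$, a common covariance, and a fixed number $n_0\ge2$ of observations from each. With orthonormal contrasts we have $A=n_0I$, $\rho=1/n_0$ and
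$$\psi=\sum_i(\mu^{(i)}-\bar\mu)'\Sigma^{-1}(\mu^{(i)}-\bar\mu).$$
If $0<\lim p/q<n_0-1$, Theorem 3.3 applies. If $n_0-1\le\lim p/q<n_0$, Theorem 3.1 gives $\beta_n(\tau)\to\Psi(\sigma(\tau))$ for every $\tau$.

For example, take two observations per group and $p/q\to3/2$. Then $b^2=3$. In the limit, no test of level $0.05$ can guarantee power $0.12$, however far apart the means are required to be.

## 5. Proofs

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For every weight, the definitions give
$$1+yd_i=\frac{1+c}{1+ca_i},\qquad\frac{yd_i}{1+yd_i}=\gamma(1-a_i),\qquad\frac1N\sum_{i\le N}a_i\to0,\qquad\frac cN\sum_{i\le N}a_i^2\to\xi_a.\tag{5.1}$$
For a matrix $Z$ with $N$ columns, put
$$\Xi(Z)=Z'(ZDZ')^{-1}Z,\qquad K(Z)=D-D\,\Xi(Z)\,D .$$

### A resolvent estimate

**Lemma 5.1.** *Let $G$ be a standard Gaussian $p'\times N$ matrix with $p'/N\to\gamma$.*

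*(a) There is $\eta>0$, not depending on the sequence $p'$, such that $GDG'\ge\eta NI$ with probability tending to one.*

*(b) With $R=(GDG')^{-1}$, we have in probability*
$$\operatorname{tr}R\to y,\qquad\max_{i,j}\Big|\Xi(G)_{ij}-\frac{y\,\delta_{ij}}{1+yd_i}\Big|\to0 .$$

*(c) On events of probability tending to one, $v'K(G)\tilde v-(\gamma/y)\,v'(I-\mathbf a)\tilde v\to0$ in $L^2$, uniformly over deterministic unit vectors $v,\tilde v$.*

*Proof.* (a) Let $m_N(t)=N^{-1}\sum td_i/(1+td_i)$. This function is concave on the interval where all $1+td_i>0$. By (5.1),
$$m_N(y)\to\gamma,\qquad y\,m_N'(y)\to\gamma(1-\gamma)(1-\xi_a)>0.$$
Hence there are $t>y$ and $\eta_1,\eta_2>0$ such that, with $\tilde d_i=d_i-\eta_1$ and $N$ large, all $1+t\tilde d_i\ge\eta_2$ and $N^{-1}\sum t\tilde d_i/(1+t\tilde d_i)\ge\gamma+\eta_2$.

Let $\mathcal C=\{x:\sum\tilde d_ix_i^2\le0\}$. For a standard Gaussian vector $g$,
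$$\operatorname{dist}^2(g,\mathcal C)\ge\min_x\Big\{|g-x|^2+t\sum\tilde d_ix_i^2\Big\}=\sum\frac{t\tilde d_i\,g_i^2}{1+t\tilde d_i}.$$
Since $\mathcal C$ is a cone, the supremum of $(g'x)_+^2$ over its unit vectors is $|g|^2-\operatorname{dist}^2(g,\mathcal C)$. So these unit vectors, if there are any, form a set of Gaussian width at most $\{N(1-\gamma-\eta_2)\}^{1/2}$.

Gordon's (1988) escape theorem states that a uniformly random subspace of codimension $l$ misses a closed subset of the sphere of width at most $\sqrt l-\epsilon\sqrt N$, except with probability exponentially small in $N$. Applied to the row space of $G$, it gives $GDG'\ge\eta_1GG'$. The usual bound on the smallest singular value of $G$ then proves (a). The argument still applies if one $d_i$ is replaced by zero. By a union bound, it holds for all these $N$ modifications at once.

(b) We use the leave-one-out method, as in Silverstein and Bai (1995). Let $g_i$ be the columns of $G$, let $R_i$ be $R$ with $d_i$ replaced by zero, and put $y_n=\operatorname{tr}R$. With probability tending to one, all eigenvalues of $NR$ and of the $NR_i$ lie in a fixed compact subset of $(0,\infty)$. Concentration of Gaussian quadratic forms gives, uniformly in $i$,
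$$g_i'R_ig_i=y_n+o_P(1),\qquad Ng_i'R_i^2g_i=N\operatorname{tr}R^2+o_P(1),\qquad\max_{j\ne i}|g_i'R_ig_j|=o_P(1).$$
Also $Rg_i=R_ig_i/(1+d_ig_i'R_ig_i)$. The denominator equals $g_i'R_ig_i/g_i'Rg_i$, so it is bounded below by a positive constant.

The identities $p'=\sum d_ig_i'Rg_i$ and $y_n=\sum d_ig_i'R^2g_i$ now give
$$m_N(y_n)=\gamma+o_P(1),\qquad y_n=(N\operatorname{tr}R^2)\,m_N'(y_n)+o_P(1).$$
Thus $m_N'$ is bounded below by a positive constant at $y$ and at $y_n$, and by concavity between them. It follows that $y_n\to y$. The estimates for $\Xi(G)_{ij}=g_i'Rg_j$ follow.

(c) By (b) and (5.1), $K(G)$ is uniformly entrywise close to $(\gamma/y)(I-\mathbf a)$. It is bounded on the event in (a) intersected with $\{\|G\|\le3\sqrt N\}$. This event and the law of $G$ are invariant under sign changes of the columns. Averaged over independent signs, the square of $\sum_{i\ne j}v_i\tilde v_jK_{ij}$ is at most $2\max_{i\ne j}K_{ij}^2$. Bounded convergence completes the proof. ∎

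### Proof of Lemma 2.1

(i) Fix a large $r$. Since $\sum u_j$ is bounded, $\sum_{j>r}\theta_j=O(1)$ and $\theta_{r+1}=O(\delta^2)$, where $\delta=r^{-1/2}$. Below, $O(\cdot)$ bounds hold with probability tending to one and have constants independent of $r$.

Let $Z_0=G_0+M_0$ consist of the last $p-r$ rows of $G+M$. Then $\|M_0\|=O(\delta\sqrt N)$ and $\|M_0\|_F=O(\sqrt N)$. In particular $Z_0DZ_0'\ge\eta NI/2$.

*The small roots.* Put $R=(G_0DG_0')^{-1}$ and $P=M_0DG_0'R$. A second-order expansion of the log-determinant gives
$$\log\frac{|Z_0DZ_0'|}{|G_0DG_0'|}=2\operatorname{tr}P-\operatorname{tr}P^2+\operatorname{tr}\{RM_0K(G_0)M_0'\}+O(\delta).$$
The remainder is $O(\delta)$ because the relative perturbation has operator norm $O(\delta)$ and Frobenius norm $O(1)$, and its part quadratic in $M_0$ has nuclear norm $O(1)$.

Replace $G_0$ by $OG_0$, where $O$ is an independent Haar matrix in $SO(p-r)$. This preserves the law of $G_0$. The three traces become
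$$\operatorname{tr}(O'P),\qquad\operatorname{tr}\{(O'P)^2\},\qquad\operatorname{tr}\{ORO'M_0K(G_0)M_0'\}.$$
Each is $O(1)$-Lipschitz in $O$ for the Frobenius norm. By the Poincaré inequality on $SO(p-r)$, each has conditional variance $O(1/N)$. Their conditional means are $0$, $\|P\|_F^2/(p-r)$ and
$$\frac{N\operatorname{tr}R}{p-r}\sum_{j>r}\theta_jv_j'K(G_0)v_j=\sum_{j>r}\theta_j(1-v_j'\mathbf av_j)+o_P(1),$$
by Lemma 5.1. Subtracting from the same formula for the weight $0$ gives
$$2\{L_a(Z_0)-L_a(G_0)\}=\sum_{j>r}\theta_jv_j'\mathbf av_j+O(\delta)+o_P(1)=-\sum_{j>r}\log(1-u_jv_j'\mathbf av_j)+O(\delta)+o_P(1).\tag{5.2}$$

*The large roots.* Rescaling rows does not change $L_a$. So we may replace the first $r$ rows by the matrix $Z_1$ with rows $\sqrt{1-u_j}\,G_{j\cdot}+\sqrt{Nu_j}\,v_j'$. The Schur complement of $Z_0DZ_0'$ in $ZDZ'$ is then $Z_1K(Z_0)Z_1'$.

The matrix $K(Z_0)-K(G_0)$ has operator norm $O(\delta)$ and Frobenius norm $O(1)$. Hence $N^{-1}\operatorname{tr}K(Z_0)\to\gamma/y$. The rows $G_{j\cdot}$ with $j\le r$ are independent of $Z_0$. With $U=\operatorname{diag}(u_1,\dots,u_r)$, Lemma 5.1(c) therefore gives
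$$\frac y{\gamma N}Z_1K(Z_0)Z_1'=I-U^{1/2}\big\{(v_i'\mathbf av_j)_{i,j\le r}+\mathcal E\big\}U^{1/2}+o_P(1),\qquad\|\mathcal E\|=O(\delta).\tag{5.3}$$
For $M=0$ the right side is $I+o_P(1)$. For the weight $0$ its determinant is $1+O(\delta)+o_P(1)$, because $\operatorname{tr}U$ is bounded.

For the weight $a$, if (5.3) is not positive definite then $L_a(G+M)=\infty$ and there is nothing to prove. Otherwise, Hadamard's inequality bounds its determinant by
$$\prod_{j\le r}\{(1-u_jv_j'\mathbf av_j)_++O(\delta u_j)+o_P(1)\}\le\prod_{j\le r}(1-u_jv_j'\mathbf av_j)_++O(\delta)+o_P(1).$$
Here we used $v_j'\mathbf av_j\ge0$. Combine this with (5.2), and let $N\to\infty$ and then $r\to\infty$.

(ii) Take $r=k$, so that $M_0=0$ and $\mathcal E=0$. Then (5.3) converges to $(1-\zeta)I_k$, which proves the assertion. ∎

For later use, note one more fact in case (ii). By block inversion and (5.3), each of $\Xi(G+M)$ and $\Xi(G)$ differs from $\Xi(G_0)$ by a matrix of rank at most $k$ and norm $O_P(1)$. Thus
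$$\operatorname{rank}\{\Xi(G+M)-\Xi(G)\}\le2k,\qquad\|\Xi(G+M)-\Xi(G)\|=O_P(1).\tag{5.4}$$

### Proof of Theorem 2.1

*Step 1: normality.* With probability tending to one,
$$2L_a(G)=T(G):=\operatorname{tr}f(GG'/N)-\operatorname{tr}f(GDG'/N),$$
where $f$ is smooth, has compact support, and equals $\log$ on a suitable interval. Direct differentiation gives
$$\|\nabla T\|_F\le C\|G\|/\sqrt N,\qquad\|\nabla^2T\|\le C(1+\|G\|^2/N)/N .$$
The Gaussian Poincaré inequality shows that $\operatorname{Var}T$ is bounded. By Chatterjee (2009, Theorem 2.2), the total variation distance between $T$ and the normal law with the same mean and variance is at most
$$2\sqrt5\,(E\|\nabla T\|_F^4)^{1/4}(E\|\nabla^2T\|^4)^{1/4}/\operatorname{Var}T .$$
So every subsequence has a further subsequence along which $\bar L_a\Rightarrow N(0,s^2)$ under $H_0$, for some $s\ge0$. We work along such a subsequence and show that $s=\sigma_a$.

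*Step 2: an exact likelihood ratio.* This step is the Kiefer–Schwartz construction. Let $\pi_0$ be the law of a $p\times k$ matrix $\Gamma$ with density proportional to $|I+\Gamma'\Gamma|^{-N/2}$. It is proper when $N\ge p+k$. Put $\Sigma=(I+\Gamma\Gamma')^{-1}$. Under the null, draw $\Gamma$ from $\pi_0$ and set $M=0$.

Under the alternative, set $M=\Sigma\Gamma F'$ for a $q_1\times k$ matrix $F$. Then
$$N\Theta=F\mathsf CF',\qquad\mathsf C=\Gamma'\Gamma(I+\Gamma'\Gamma)^{-1}.$$
Give $(\Gamma,F)$ the prior proportional to
$$\exp\{\tfrac12\operatorname{tr}F\mathsf CF'\}\,\pi_0(d\Gamma)\,\nu(dF),\tag{5.5}$$
where $\nu$ is chosen below. Under both hypotheses, give the unrestricted mean columns independent $N_p(0,I-\Sigma)$ priors. The corresponding data columns are then standard normal and independent of $Z$, so they cancel from the likelihood ratio.

The density of $Z$ multiplied by (5.5) is a constant times
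$$\exp\{-\tfrac12\operatorname{tr}ZZ'-\tfrac12\operatorname{tr}\Gamma'ZZ'\Gamma+\operatorname{tr}\Gamma'XF\}\,d\Gamma\,\nu(dF).$$
The integral over $\Gamma$ is Gaussian, and the null corresponds to $F=0$. If $c_\nu$ is the total mass of (5.5), we obtain
$$\frac{dQ_n}{dP_n}=\frac1{c_\nu}\int\exp\{\tfrac12\operatorname{tr}F'JF\}\,\nu(dF).\tag{5.6}$$

*Step 3: the choice of $\nu$.* Let $S=\operatorname{diag}(1-d_i)_{i\le q_1}$, which is positive definite. Let $\nu$ be the law of $k$ independent $N(0,S)$ columns, restricted to a set $\mathcal W_n$. Note that $ZDZ'=ZZ'-XSX'$. On $\{L_a<\infty\}$, formula (5.6) becomes
$$\frac{dQ_n}{dP_n}=c_\nu^{-1}e^{kL_a}\,\pi_n(Z).\tag{5.7}$$
Here $\pi_n(Z)$ is the probability of $\mathcal W_n$ when the columns of $F$ are independent centred normal vectors with covariance
$$\widetilde S=(S^{-1}-J)^{-1}=S+SX'(ZDZ')^{-1}XS .$$

Put $\theta=u/(1-u)$ and $\ell=y/(1+y)=(\gamma+\theta)/(1+\theta)$. Under $H_0$, Lemma 5.1 and (5.1) give $\|\widetilde S\|=O_P(1)$ and, uniformly in $i$,
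$$\widetilde S_{ii}=\frac{(1-d_i)(1+y)}{1+yd_i}+o_P(1)=\frac{u+ca_i}{(1-u)\ell}+o_P(1).$$
Let $\Delta$ range over $I_{q_1}$, $W$ and the upper $q_1\times q_1$ block of $\mathbf a$. By (3.4), $N^{-1}\operatorname{tr}\Delta\widetilde S$ converges in probability to
$$g_I=\theta/\ell,\qquad g_W=t_a/\ell,\qquad g_{\mathbf a}=\xi_a/\{(1-u)\ell\},$$
respectively. Choose $\epsilon_n\to0$ so slowly that these three errors are $o_P(\epsilon_n)$ and $\epsilon_n\sqrt N\to\infty$. Define the compact set
$$\mathcal W_n=\{F:\ \|N^{-1}F'\Delta F-g_\Delta I_k\|\le\epsilon_n\text{ for all three }\Delta\}.$$
By Chebyshev's inequality, $\pi_n\to1$ in $P_n$-probability.

*Step 4: concentration of the prior.* Under (5.5) and given $F$, the matrix $\mathsf C$ has density on $0<\mathsf C<I$ proportional to
$$|\mathsf C|^{(p-k-1)/2}\,|I-\mathsf C|^{(N-p-k-1)/2}\exp\{\tfrac12\operatorname{tr}\mathsf CF'F\}.$$
The logarithm of this expression is concave. Multiplied by $2/N$, it converges locally uniformly in $\mathsf C$, and uniformly in $F\in\mathcal W_n$, to
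$$\gamma\log|\mathsf C|+(1-\gamma)\log|I-\mathsf C|+(\theta/\ell)\operatorname{tr}\mathsf C .$$
This limit is strictly concave. Its maximum is at $\ell I_k$, because $(\gamma+\theta)/\ell=(1-\gamma)/(1-\ell)$. Since $k$ is fixed, Laplace's principle gives $\mathsf C\to\ell I_k$ in prior probability. The definition of $\mathcal W_n$ then yields
$$\theta_j\to\theta\ \ (j\le k),\qquad\operatorname{tr}W\Theta\to kt_a,\qquad(\sqrt{u_iu_j}\,v_i'\mathbf av_j)_{i,j\le k}\to u\,\frac{g_{\mathbf a}}{g_I}I_k=\xi_aI_k .$$

*Step 5: the variance.* By Step 4 and Lemma 2.1(ii), $\bar L_a\Rightarrow N(k\sigma_a^2,s^2)$ under $Q_n$. By (5.4), passing from $G$ to $G+M$ keeps $\|\widetilde S\|$ bounded in probability and changes $N^{-1}\operatorname{tr}\Delta\widetilde S$ by $O_P(1/N)$. So $\pi_n\to1$ under $Q_n$ as well.

By (5.7), there are constants $\lambda_n$ such that
$$\log(dQ_n/dP_n)=k\bar L_a+\lambda_n+o_P(1)$$
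under both laws. A likelihood ratio is bounded in $P_n$-probability, and its reciprocal is bounded in $Q_n$-probability. Hence $\lambda_n$ is bounded, and $P_n$ and $Q_n$ are mutually contiguous. Le Cam's first lemma gives $\lambda_n\to-k^2s^2/2$. His third lemma gives $\bar L_a\Rightarrow N(ks^2,s^2)$ under $Q_n$. Comparing the two limits shows that $s=\sigma_a$, which proves (i) and (ii). ∎

### Proof of Lemma 2.2

By rotation invariance, take $M$ diagonal with entries $\sqrt{N\theta_j}$. Let $\Pi=Z'(ZZ')^{-1}Z$ and $h_j=E\Pi_{jj}$. Let $h$ be the common value of $h_j$ for $j>q_1$. Since $\sum_{j\le N}h_j=p$,
$$E\operatorname{tr}J-\frac{pq_1}N=\frac mN\sum_{j\le q_1}(h_j-h).\tag{5.8}$$
This vanishes under $H_0$.

Let $h_j^0$ be the value of $h_j$ when the mean of column $j$ is set to zero. In that model, column $j$ is exchangeable with the columns of $Y$. Deleting a column raises all other leverages, by a total of at most one. So replacing a column changes the total leverage of $Y$ by at most one, and $h_j^0\ge h-1/m$.

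Let $x$ be column $j$, where $j\le\min(p,q_1)$, and put $T_j=ZZ'-xx'$. Then
$$1-\Pi_{jj}=\int_0^\infty e^{-t(1+x'T_j^{-1}x)}\,dt .$$
Integrating over $x$ gives
$$h_j-h_j^0=E\int_0^\infty e^{-t}\,|I+2tT_j^{-1}|^{-1/2}\Big[1-\exp\big\{-tN\theta_j[(T_j+2tI)^{-1}]_{jj}\big\}\Big]dt .$$
The right side is at least
$$E\int_0^1e^{-1-\operatorname{tr}T_j^{-1}}\Big[1-\exp\Big\{-\frac{tN\theta_j}{(T_j)_{jj}+2}\Big\}\Big]dt .$$

Here $(T_j)_{jj}\sim\chi^2_{N-1}$. Conditionally on the other rows, each diagonal entry of $T_j^{-1}$ is the reciprocal of a noncentral $\chi^2_{N-p}$ variable. Hence $E\operatorname{tr}T_j^{-1}\le p/(N-p-2)$. With probability at least $1/2$, both $\operatorname{tr}T_j^{-1}$ and $(T_j)_{jj}/N$ are therefore below a fixed constant. This gives $h_j-h_j^0\ge c'u_j$ for some $c'>0$, and (5.8) gives the bound on the mean.

Let $P_X$ be the projection on the first $q_1$ coordinates. The function $\operatorname{tr}J$ is bounded, and it is smooth outside a set of codimension at least two. Its gradient is $2(ZZ')^{-1}ZP_X(I-\Pi)$. The Gaussian Poincaré inequality gives
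$$\operatorname{Var}(\operatorname{tr}J)\le4E\operatorname{tr}(ZZ')^{-1}\le4p/(N-p-1).\qquad∎$$

### Proof of Theorem 3.2

The bound on $\beta_n$ follows by letting $k\to\infty$ in (3.1).

For the first assertion, take $\Sigma=I$ and put $R=(YY')^{-1}$. The statistic $\widehat\psi$ is a constant multiple of $T=\operatorname{tr}WX'RX$. Given $Y$, the acceptance region is convex and symmetric in $X$. By Anderson's (1955) inequality, the power is nondecreasing along rays in $M$. So it suffices to consider $\operatorname{tr}MWM'=N\tau$.

Write $X=G_1+M$. Then
$$T=\operatorname{tr}WG_1'RG_1+2\operatorname{tr}WM'RG_1+\operatorname{tr}RMWM'.$$
The middle term has conditional variance $4\|RMW\|_F^2=O_P(1/N)$. For each unit vector $v$, the variable $1/(v'Rv)$ is $\chi^2_{m-p+1}$. Diagonalizing $MWM'$ shows that the last term is $N\tau/(m-p)+o_P(1)$. Both estimates are uniform in $M$.

Given $Y$, the first term is a sum of independent $\chi_1^2$ variables with weights $O_P(1/N)$. It is conditionally asymptotically normal, with mean $q_1\operatorname{tr}R$ and variance $2\operatorname{tr}W^2\operatorname{tr}R^2$. The Marčenko–Pastur law gives $\operatorname{tr}R^2\sim pm/(m-p)^3$. The CLT of Bai and Silverstein (2004), applied to $1/x$, shows that $m\operatorname{tr}R$ is asymptotically normal after centring, with variance $2y_2/(1-y_2)^4$, where $y_2=\lim p/m$.

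Hence $(m-p)T/N$ is asymptotically normal under $H_0$, after centring, with variance
$$\lim\frac{2pq_1m}{(m-p)N^2}\Big\{\operatorname{Var}(H)+\frac{N-p}{m-p}\Big\}=\kappa_1^{-2}.$$
Under the alternative it is shifted by $\tau+o_P(1)$. Its power therefore converges to $\Psi(\kappa_1\tau)$. ∎

### Proof of Theorem 4.1

Fix $n$ with $m<p<N$. Use the prior (5.5) with $k=1$ and $\nu=N(0,sI_{q_1})$, where $0<s<1$. By (5.6),
$$\frac{dQ_n}{dP_n}=\frac{|I-sJ|^{-1/2}}{c_\nu},\qquad c_\nu=E_0|I-sJ|^{-1/2}.$$
Almost surely, exactly $p-m$ eigenvalues $\lambda_i$ of $J$ equal one. So $c_\nu\to\infty$ as $s\uparrow1$. The mass that (5.5) assigns to $\{N\operatorname{tr}\Theta\le C\}$ is at most $e^{C/2}$. Since $\psi\ge N\operatorname{tr}\Theta/\|A\|$, the prior probability of $\mathcal A_n(\tau)$ tends to one as $s\uparrow1$, for every $\tau$.

Cancel the factor $(1-s)^{-(p-m)/2}$ from the numerator and from $c_\nu$. By monotone convergence, the likelihood ratio converges in $L^1(P_n)$ to $\Lambda_*^{-1/2}/E_0\Lambda_*^{-1/2}$, where
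$$\Lambda_*=\prod_{\lambda_i<1}(1-\lambda_i)=|Y'(ZZ')^{-1}Y| .$$
Under $H_0$, $\Lambda_*$ is the determinant of an $m\times m$ corner of a uniformly random projection of rank $p$. It is thus distributed as a product of independent $\operatorname{Beta}\{(p-i+1)/2,(N-p)/2\}$ variables, $i=1,\dots,m$. In particular $E_0\Lambda_*^{-1/2}<\infty$. Consequently $\sup_\tau\beta_n(\tau)$ is at most the Neyman–Pearson power for this limiting likelihood ratio.

Let $\psi_1$ be the trigamma function. The second derivative of the cumulant generating function of $-\frac12\log\Lambda_*$ at $t$ is
$$\frac14\sum_{i=1}^m\Big\{\psi_1\Big(\frac{p-i+1-t}2\Big)-\psi_1\Big(\frac{N-i+1-t}2\Big)\Big\}.$$
Uniformly for bounded $t$, this converges to
$$\lim\frac12\log\frac{pq_1}{(p-m)N}=-\frac12\log(1-b^{-2})=:\sigma_\infty^2 .$$
The log-likelihood ratio therefore converges to $N(-\sigma_\infty^2/2,\sigma_\infty^2)$ under the null. The Neyman–Pearson power converges to $\Psi(\sigma_\infty)$, which proves the upper bound.

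Finally, $\beta_n(\tau)$ is nondecreasing in $\tau$. Under (A2), the lower bound in (3.1) tends to $\Psi(\sigma_\infty)$ as $\tau\to\infty$. This proves the second assertion. ∎
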